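# Minimax rates for additive models with a time trend and a predetermined unit root regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies an additive regression that contains a nonparametric time trend with $s\ge1$ derivatives and a linear term in a unit root regressor. The regressor is predetermined, and the feedback from the errors to its later values is unknown. Dong and Linton state that the slope can be estimated at rate $n^{-1}$ with no loss for the trend. We show that the minimax rates are $n^{-(2s+1)/(2s+2)}$ for the slope and $n^{-s/(2s+2)}$ for the trend in $L_2$, so Stone's rate is not attainable either. The lower bounds hold with i.i.d. normal errors for every regressor that satisfies their conditions and starts at zero. A simple estimator attains both rates under arbitrary endogeneity, even with a short memory stationary component and a bounded integrable component in the model. For Gaussian processes we show that the rates cannot be improved pointwise, and we find the minimax rates for every strength and horizon of feedback. With normal errors and no further components, we also find how short a confidence interval that is robust to feedback can be when there is in fact no feedback.

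Key words: Additive models, cointegration, deterministic trend, feedback, minimax lower bound, predetermined regressor, unit root process

JEL Classification Numbers: C13; C14; C22.

## 1 Introduction

This paper determines the best possible rates of convergence in a regression on a smooth time trend and a unit root process. In applications, today's regression error may affect later values of the regressor. The usual assumption is therefore that the regressor is predetermined rather than strictly exogenous. We show that once the trend is nonparametric, this distinction changes the rates by a power of the sample size.

Two classical results suggest otherwise. In parametric cointegration the slope converges at rate $n^{-1}$ even under endogeneity (Phillips and Hansen [14]). In additive models with independent observations each component can be estimated as well as if the others were known (Horowitz et al. [6]), and hence at the rate $n^{-s/(2s+1)}$ of Stone [18]. On the other hand, Phillips [13] shows that a growing set of deterministic functions reproduces a unit root process. Nickell [12] and Stambaugh [17] show that removing means biases regressions with predetermined variables, and Blundell and Bond [2] explain why lagged instruments are of little help near a unit root.

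Several recent studies are closer to ours. Mikusheva and Sølvsten [11] analyse the feedback bias of least squares with many regressors and correct it when the feedback is short. Khamaru et al. [9] prove minimax lower bounds for linear models using specially constructed adaptive designs. In spatial statistics, Datta and Stein [3] give conditions for consistent estimation of a slope in the presence of a confounding Gaussian field. Huang [7] obtains minimax rates in a spectral model whose confounding decays polynomially across frequencies. Our problem differs from these because the law of the regressor is fixed, the trend is deterministic, and each error is independent of the current and past values of the regressor. We know of no earlier lower bound that shows a polynomial loss from feedback under these restrictions.

We consider model (3.7) of Dong and Linton [5],

$$y_t=\beta(t/n)+g(z_t)+\theta x_t+m(x_t)+e_t,\qquad t=1,\dots,n, \tag{1.1}$$

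where $z_t$ is stationary, $x_t$ is integrated and $m$ is integrable. In their Assumption B.3 the errors are martingale differences and the regressors are predictable. Without the linear term they obtain Stone's rate for $\beta$. With it, their Theorem 3.3 states that the function estimators keep their rates and that $\theta$ is estimated at rate $n^{-1}$. As explained in Section 3.1, the eigenvalue hypothesis of that theorem cannot hold. We prove that the minimax rates for $\theta$ and $\beta$ are

$$r_n=n^{-\frac{2s+1}{2s+2}}\qquad\text{and}\qquad \sqrt n\,r_n=n^{-\frac{s}{2s+2}}. \tag{1.2}$$

The second is Stone's rate for a function of two variables.

The idea of the lower bound is as follows. Let $x_t$ be a Gaussian random walk with steps $\epsilon_t$. Let $\chi$ be a smooth function equal to one on the negative half line and to zero beyond one. Take $\theta=\delta$, and give $e_t$ covariance $\delta\chi(l/h)$ with the future step $\epsilon_{t+l}$. Then

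$$\delta x_t+\mathbb E(e_t\mid\epsilon)=\delta\sum_{i\ge1}\chi\Big(\frac{i-t}{h}\Big)\epsilon_i ,$$

which is a smooth function of $t$. The feedback has removed the roughness that distinguishes $x_t$ from a trend. The errors can still be i.i.d. if $\delta h$ is small. A trend chosen independently of $x$ can hide the smooth function if $\delta\sqrt n\,(n/h)^s$ is small. The largest $\delta$ that meets both requirements for some $h$ is of order $r_n$.

Section 2 gives the assumptions and the estimator. Section 3.1 establishes (1.2), Section 3.2 treats data generating processes that do not change with $n$, Section 3.3 treats restricted feedback, and Section 3.4 treats confidence intervals. Section 4 concludes. The lemmas are stated in Appendix A, the theorems are proved in Appendix B, and the lemmas are proved in Appendix C.

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the $L_2[0,1]$ norm of a function. Also $\|f\|_{C^s}=\max_{p\le s}\sup_{[0,1]}|f^{(p)}|$, $f^\circ=f-\int_0^1f$, and TV is total variation distance. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$.

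## 2 Assumptions and estimation procedure

### 2.1 Assumptions

Fix an integer $s\ge1$ and constants $R>0$, $\sigma>0$ and $M\ge\sigma^2$. The law of the regressor is also fixed.

**Assumption A**

A.1 The variables $\{\epsilon_i,\ i\in\mathbb Z\}$ are i.i.d. with mean zero, variance one, a finite fourth moment and an integrable characteristic function.

A.2 $x_0=0$ and $x_t-x_{t-1}=\sum_{j\ge0}\psi_j\epsilon_{t-j}$, where $\sum_j j|\psi_j|<\infty$ and $\psi=\sum_j\psi_j\ne0$.

Apart from the normalization $x_0=0$, this is implied by Assumption A of [5]. We prove upper bounds over a large class of models and lower bounds over a small one.

**Assumption B**

B.1 $\theta\in\mathbb R$, $\beta\in C^s[0,1]$, $\int_0^1\beta=0$ and $\|\beta^{(s)}\|\le R$.

B.2 $\sup_x|m(x)|+\int_{\mathbb R}|m(x)|\,dx\le M$.

B.3 The variables $u_t=g(z_t)+e_t$ have a common mean $\mu$, and $\operatorname{Var}(\sum_ta_tu_t)\le M\|a\|^2$ for all $a\in\mathbb R^n$.

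Let $\mathcal P_{\rm all}$ be the class of models (1.1) that satisfy Assumptions A and B. Condition B.3 holds for some $M$ when $g(z_t)$ is stationary with summable autocovariances and the $e_t$ are martingale differences with bounded variances. It does not restrict the dependence between $u$ and $x$. In particular $z_t$ and $x_t$ may share infinitely many innovations, a case left open in [5].

**Assumption C**

C.1 Condition B.1 holds, $m=0$, and $g$ equals an unknown constant $\mu$. The $z_t$ are i.i.d. uniform on $[0,1]$ and independent of everything else.

C.2 Each $e_t$ is $N(0,\sigma^2)$ and is independent of the $\sigma$-field generated by $\{e_\tau,\ \tau<t\}$ and $\{\epsilon_\tau,\ \tau\le t\}$.

Let $\mathcal P_{\rm pre}$ be the class that satisfies Assumptions A and C. Its members satisfy Assumption B.3 of [5], with $\mathcal F_{n,t}$ generated by $z$, the errors up to time $t$ and the innovations up to time $t+1$. Let $\mathcal P_{\rm ex}$ be the subclass in which the sequences $e$ and $\epsilon$ are independent. Thus

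$$\mathcal P_{\rm ex}\subset\mathcal P_{\rm pre}\subset\mathcal P_{\rm all}.$$

An estimator is any measurable function of $(y_t,x_t,z_t)_{t\le n}$. It may use $s$, $R$, $\sigma$, $M$ and the law of the regressor.

### 2.2 Estimation procedure

Given an integer $k\le\sqrt n$, put $\ell=\lfloor n/((3s+1)k)\rfloor$. Divide the first $(3s+1)k\ell$ dates into $k$ consecutive groups. Divide group $i$ into consecutive cells $I_{i,0},\dots,I_{i,3s}$ of $\ell$ dates each. With $\kappa=\binom{2s}{s}$, define for any sequence $a$

$$D_i(a)=\frac1{\sqrt{\kappa\ell}}\sum_{\nu=0}^s(-1)^{\nu+1}\binom s\nu\sum_{t\in I_{i,3\nu}}a_t,\qquad \xi_i=\frac1{\sqrt\ell}\sum_{t\in I_{i,2}}(x_t-x_{t-1}).$$

The contrasts $D_1,\dots,D_k$ are orthonormal and vanish on polynomials in $t$ of degree less than $s$. Write $D(a)$ and $\xi$ for the corresponding $k$-vectors, and set

$$\widehat\theta_k=\frac{\xi^\intercal D(y)}{\xi^\intercal D(x)}, \tag{2.1}$$

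with $\widehat\theta_k=0$ if the denominator vanishes. Averaging and then differencing is also used by Datta and Stein [3]. Here the instrument $\xi_i$ is placed in a gap between the cells, which protects it from feedback at lags up to $\ell$.

Next fit $y_t-\widehat\theta_kx_t$ by least squares with a function $\widehat f(t/n)$ that is a polynomial of degree less than $s$ on each interval $((i-1)/k,i/k]$. The trend estimator is $\widehat\beta_k=\widehat f^{\,\circ}$. Neither $g$ nor $m$ has to be estimated.

## 3 Asymptotic theory

### 3.1 Minimax rates

**Theorem 3.1.** *Suppose that Assumption A holds, and let $r_n$ be given by (1.2).*

*(1) For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all estimators $\widetilde\theta$ and $\widetilde\beta$,*

$$\sup_{\mathcal P_{\rm pre}}P\big(|\widetilde\theta-\theta|\ge cr_n\big)\ge\tfrac12-\varepsilon,\qquad \sup_{\mathcal P_{\rm pre}}P\big(\|\widetilde\beta-\beta\|\ge c\sqrt n\,r_n\big)\ge\tfrac12-\varepsilon .$$

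*(2) If $k=\lfloor n^{1/(2s+2)}\rfloor$, then uniformly over $\mathcal P_{\rm all}$,*

$$\widehat\theta_k-\theta=O_P(r_n),\qquad \|\widehat\beta_k-\beta\|=O_P(\sqrt n\,r_n).$$

The rates (1.2) are therefore minimax for every class between $\mathcal P_{\rm pre}$ and $\mathcal P_{\rm all}$. In terms of worst case rates, a predetermined regressor with i.i.d. normal errors is no better than an arbitrarily endogenous one. The lower bounds also apply to any larger model, such as one with a locally stationary regressor or with further powers of $x_t$.

Assumption E of [5] asks that the limiting Brownian motion of $x_t$ be independent of the errors. The example given there is an independent regressor plus a negligible term that depends on the errors. The models in our lower bound have the same form: by Lemma A.3(3), $x_t$ differs from a process independent of all the errors by a term with second moment $o(n)$.

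To see why Theorem 3.3 of [5] does not apply, recall that it requires the eigenvalues of a matrix $Q_*$ to be bounded away from zero. This is the Gram matrix of the cosines $\varphi_j(r)=\sqrt2\cos(\pi jr)$, $1\le j\le k_1$, the Brownian path $W(r)$, and a basis for $g$ that contains the constant. The combination $W-\int_0^1W-\sum_{j\le k_1}\langle W,\varphi_j\rangle\varphi_j$ has a coefficient vector of length at least one. Hence, almost surely,

$$\lambda_{\min}(Q_*)\le\sum_{j>k_1}\langle W,\varphi_j\rangle^2\to0\qquad\text{as }k_1\to\infty .$$

This does not affect their results for the model without the linear term.

### 3.2 Fixed data generating processes

The least favourable models in Theorem 3.1 change with $n$, whereas the limit theory in [5] is pointwise. We now show that the rates cannot be improved pointwise either.

Let the innovations be normal. For a sequence $\gamma=(\gamma_l)_{l\ge1}$ with $\|\gamma\|_1=\sum_l|\gamma_l|\le1/2$, put $\Gamma(\omega)=\sum_l\gamma_l\exp(\mathrm il\omega)$ and

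$$e_t=\sigma\Big(\sum_{l\ge1}\gamma_l\epsilon_{t+l}+\eta_t\Big). \tag{3.1}$$

Here $\eta$ is a centred stationary Gaussian sequence, independent of $\epsilon$, with spectrum $1-|\Gamma|^2$. Spectra are normalized so that unit white noise has spectrum one. These errors satisfy C.2 by Lemma A.3.

Let $\mathbb X$ be the Banach space of triples $(\theta,f,\gamma)\in\mathbb R\times C^s[0,1]\times\ell^1$ with $\sum_l\gamma_l=0$, normed by the largest of the three norms. Let $\mathbb U$ be the open subset on which $\|f^{(s)}\|<R$ and $\|\gamma\|_1<1/2$. With $\mu=\int_0^1f$ and $\beta=f^\circ$, each point of $\mathbb U$ defines a model in $\mathcal P_{\rm pre}$ for all $n$ at once.

**Theorem 3.2.** *Suppose that Assumption A holds with normal innovations. Let $\widetilde\theta_n$ and $\widetilde\beta_n$ be any sequences of estimators, and let $0<a_n\to0$. Then at every point of a dense $G_\delta$ subset of $\mathbb U$,*

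$$\limsup_{n\to\infty}P\big(|\widetilde\theta_n-\theta|>a_nr_n\big)\ge\tfrac12,\qquad \limsup_{n\to\infty}P\big(\|\widetilde\beta_n-\beta\|>a_n\sqrt n\,r_n\big)\ge\tfrac12 .$$

Take $a_n=1/\log n$. For any estimators there is then a single model, with jointly stationary Gaussian errors and innovations and summable cross covariances, in which $n(\widetilde\theta_n-\theta)$ is not tight and $\widetilde\beta_n$ misses Stone's rate.

### 3.3 Strength and horizon of the feedback

The feedback behind Theorem 3.1 is very weak at each lag but lasts for many lags. The next theorem shows how much is gained by restricting it.

Let the innovations be normal, let $\rho\in[0,1]$, and let $H\in\{1,\dots,n\}$. Both $\rho$ and $H$ may depend on $n$. Let $\mathcal P(\rho,H)$ consist of the models in $\mathcal P_{\rm pre}$ for which:

(i) $e$ and $\epsilon$ are jointly Gaussian;

(ii) no linear combination of the errors has correlation greater than $\rho$ with a linear combination of the innovations;

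(iii) $\operatorname{Cov}(e_t,\epsilon_\tau)=0$ for $\tau>t+H$.

With the convention $1/0=\infty$, define

$$k_*=\min\Big\{n^{\frac1{2s+1}},\ \max\Big\{\frac nH,\ \Big(\frac n{\rho^2}\Big)^{\frac1{2s+2}}\Big\}\Big\}.$$

**Theorem 3.3.** *Suppose that Assumption A holds with normal innovations. Over $\mathcal P(\rho,H)$ the minimax rates are $n^{-1/2}k_*^{-s}$ for $\theta$ and $k_*^{-s}$ for $\beta$. That is, both parts of Theorem 3.1 hold with both classes replaced by $\mathcal P(\rho,H)$, with $r_n$ replaced by $n^{-1/2}k_*^{-s}$, and with $k=\lfloor k_*/(3s+1)\rfloor$.*

The strictly exogenous case $\rho=0$ is the benchmark. There the slope has rate $n^{-(4s+1)/(4s+2)}$ and the trend has Stone's rate. For fixed $\rho>0$ there are three regimes.

- If $H\le n^{2s/(2s+1)}$, the benchmark rates hold.
- If $H\ge n^{(2s+1)/(2s+2)}$, the rates are those in (1.2).
- Between these horizons the trend has rate $(H/n)^s$ and the slope has rate $n^{-1/2}(H/n)^s$.

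When $H=n$, the benchmark rates hold if and only if $\rho=O(n^{-1/(4s+2)})$.

### 3.4 Confidence intervals

One may want an interval that is valid under any feedback but becomes short when there is none. Fix $\alpha\in(0,1/2)$. Call a sequence of intervals $\mathcal I_n$ *robust* if

$$\liminf_{n\to\infty}\ \inf_{\mathcal P_{\rm pre}}P(\theta\in\mathcal I_n)\ge1-\alpha .$$

Write $|\mathcal I_n|$ for the length, and put

$$r_n^*=\min\Big\{r_n,\ n^{-\frac{8s-1}{8s+2}}\Big\}.$$

**Theorem 3.4.** *Suppose that Assumption A holds.*

*(1) For every $\varepsilon>0$ there is $c>0$ such that every robust sequence satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P_{\rm ex}}P\big(|\mathcal I_n|\ge cr_n^*\big)\ge1-2\alpha-\varepsilon .$$

*(2) There is a robust sequence whose length is $O_P(r_n)$ uniformly over $\mathcal P_{\rm pre}$ and $O_P(r_n^*)$ uniformly over $\mathcal P_{\rm ex}$.*

For $s\le2$ we have $r_n^*=r_n$, so a robust interval gains nothing in rate from the absence of feedback. For $s\ge3$ it gains a power of $n$, but it never reaches the benchmark of Section 3.3. The gain comes from the serial uncorrelatedness of the errors, a source of information that Ahn and Schmidt [1] use in dynamic panels. The interval inverts a chi-square test at the resolution $n^{2/(4s+1)}$ familiar from nonparametric testing (Ingster and Suslina [8]).

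Table 1: Exponent $a$ of the optimal rate $n^{-a}$, with normal innovations

| | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| Slope, strictly exogenous regressor | 5/6 | 9/10 | 13/14 |
| Robust interval, strictly exogenous regressor | 3/4 | 5/6 | 23/26 |
| Slope, predetermined regressor | 3/4 | 5/6 | 7/8 |
| Trend, strictly exogenous regressor | 1/3 | 2/5 | 3/7 |
| Trend, predetermined regressor | 1/4 | 1/3 | 3/8 |

## 4 Conclusion and extension

A linear term in a predetermined unit root regressor changes the difficulty of an additive model with a smooth trend. The slope cannot be estimated at rate $n^{-1}$ and the trend cannot be estimated at Stone's rate. We have found the rates that replace them and, for Gaussian processes, the restrictions on strength and horizon under which feedback becomes harmless.

Several questions remain. We have not determined exact minimax constants, and our procedures use the value of $s$. The upper bounds do not cover a locally stationary component whose mean changes over time. The interval in Theorem 3.4(2) is justified only over $\mathcal P_{\rm pre}$, where the error variance is known and the other components are absent.

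## A Lemmas

Assumption A holds throughout. Put $S_t=\epsilon_1+\dots+\epsilon_t$ and $\zeta_i=\ell^{-1/2}\sum_{t\in I_{i,2}}\epsilon_t$. We write $D(\beta)$ and $D(m)$ for the contrasts of the sequences $\beta(t/n)$ and $m(x_t)$.

**Lemma A.1.** *(1) $\sup_t\mathbb E(x_t-\psi S_t)^2\le C$.*

*(2) Let $m$ satisfy B.2 and let $V$ be a linear form in the innovations. Then $\mathbb E|m(x_t)|\le Ct^{-1/2}$ and $\mathbb E|V\,m(x_t)|\le C(\mathbb EV^2)^{1/2}t^{-1/2}$.*

**Lemma A.2.** *Let $k\to\infty$ with $k\le\sqrt n$. The following hold uniformly over $\mathcal P_{\rm all}$.*

*(1) With probability tending to one, $\xi^\intercal D(x)\ge cn$ and $\|D(x)\|\ge cn/\sqrt k$.*

*(2) $\|D(\beta)\|\le C\sqrt n\,k^{-s}$.*

*(3) $n|\widehat\theta_k-\theta|\le O_P(1)\big(\sqrt n\,k^{-s}+\sqrt k+|\zeta^\intercal D(u)|\big)$.*

*(4) $\|\widehat\beta_k-\beta\|\le O_P(1)\big(k^{-s}+\sqrt{k/n}+\sqrt n\,|\widehat\theta_k-\theta|\big)$.*

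We now construct the models for the lower bounds. Let $\{\epsilon_i^*\}$ be i.i.d. $N(0,1)$ with partial sums $S_t^*$. If the innovations are normal, put $b=1$ and $\epsilon=\epsilon^*$.

Otherwise put $b=\lceil\sqrt n\rceil$. By Rio [16, Theorem 4.1], the sum $\epsilon_1+\dots+\epsilon_b$ can be coupled with an $N(0,b)$ variable so that the mean squared difference is at most $C\,\mathbb E\epsilon_1^4$. Using conditional laws given the sums, extend this to a coupling of $(\epsilon_1,\dots,\epsilon_b)$ with $(\epsilon^*_1,\dots,\epsilon^*_b)$. On each block $\{(j-1)b+1,\dots,jb\}$, $j\in\mathbb Z$, generate the $\epsilon_i$ according to this coupling from the $\epsilon_i^*$ of that block and a new independent uniform variable. Then $\epsilon$ has the law prescribed in A.1.

Given $\gamma$ with $\|\gamma\|_1\le1/2$, define

$$e_t=\sigma\Big(\sum_{l\ge1}\gamma_l\epsilon^*_{t+l}+\eta_t\Big),\qquad v_t=x_t-\psi S^*_{t+b-1}. \tag{A.1}$$

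The sequence $\eta$ is centred stationary Gaussian with spectrum $1-|\Gamma|^2\ge3/4$, and is independent of $\epsilon^*$ and the uniform variables.

**Lemma A.3.** *Suppose that $\|\gamma\|_1\le1/2$ and $\gamma_l=0$ for $l<b$.*

*(1) The errors in (A.1) satisfy C.2.*

*(2) $\max_{t\le n}\mathbb Ev_t^2\le C\sqrt n$.*

*(3) Suppose also that $\sum_l\gamma_l=0$, and that $\gamma$ either is fixed or vanishes beyond a lag $h=o(n)$. Then there is a process $x'$ independent of $e$ with $\max_{t\le n}\mathbb E(x_t-x_t')^2=o(n)$.*

Fix two infinitely differentiable functions $\chi_0,\chi_1:\mathbb R\to[0,1]$. The first equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. The second is supported in $[1/2,1]$ and is not identically zero. Let $h=h_n$ be an integer such that $h/\sqrt n\to\infty$ and $K=n/h\to\infty$. Put

$$\chi=\chi_0-\frac{\sum_{l\ge b}\chi_0(l/h)}{\sum_{l\ge b}\chi_1(l/h)}\,\chi_1 .$$

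The ratio is bounded, so each derivative of $\chi$ is bounded uniformly in $n$. For $\delta>0$ define

$$\gamma_l=\frac{\delta\psi}{\sigma}\,\chi(l/h)\,\mathbf 1\{l\ge b\},\qquad F(r)=\sum_{i\ge1}\chi\Big(\frac{i-nr}{h}\Big)\epsilon^*_i,\quad r\in\mathbb R. \tag{A.2}$$

**Lemma A.4.** *The following hold for large $n$.*

*(1) $\sum_l\gamma_l=0$, $\gamma_l=0$ for $l\ge h$, and $\|\gamma\|_1\le C\delta h$. For $0<|\omega|\le\pi$,*
$$|\Gamma(\omega)|\le C\delta\min\{h^2|\omega|,\ 1/|\omega|\}.$$

*(2) For $t\ge1$ we have $\sigma\sum_l\gamma_l\epsilon^*_{t+l}=\delta\psi\{F(t/n)-S^*_{t+b-1}\}$, and hence*
$$\delta x_t+\sigma\sum_l\gamma_l\epsilon^*_{t+l}=\delta\psi F(t/n)+\delta v_t .$$

*(3) $\mathbb EF(r)^2\le C(n|r|+h)$ and $\mathbb E\{F(r)-F(r')\}^2\le C(n|r-r'|+h)$. For $1\le p\le s+2$, $\mathbb EF^{(p)}(r)^2\le CnK^{2p-1}$.*

*(4) $P(\|F^\circ\|\le a\sqrt n)\le Ca$ for all $a>0$.*

**Lemma A.5.** *For each $\varrho>0$ and large $n$ there is a random function $f$, independent of all the variables above, with $\|f\|_{C^s}\le\varrho$ and, for every real $d$,*

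$$\mathbb E\ \mathrm{TV}\big(\text{law of } f+dF\text{ given }\epsilon^*,\ \text{law of } f\big)\le C|d|\sqrt n\,K^s/\varrho .$$

*The functions are restricted to $[0,1]$, and $C$ does not depend on $\varrho$.*

**Lemma A.6.** *Let $\eta^1$ and $\eta^2$ be stretches of length $n$ of centred stationary Gaussian sequences with spectra $q_1,q_2\ge3/4$. For any vectors $d_1,d_2\in\mathbb R^n$,*

$$\mathrm{TV}(d_1+\eta^1,\ d_2+\eta^2)\le C\|d_1-d_2\|+C\Big(n\int_{-\pi}^{\pi}(q_1-q_2)^2\Big)^{1/2}.$$

## B Proofs of the main results

The lower bounds use the standard reduction to a test between two mixtures; see Tsybakov [19, Chapter 2].

**Proof of Theorem 3.1.** (1) Take $h=\lfloor1/r_n\rfloor$ and $\delta=c_1r_n$, where $c_1>0$ will be chosen small. Let $\gamma$ and $F$ be given by (A.2). By Lemma A.4(1), $\|\gamma\|_1\le Cc_1\le1/2$.

*Step 1: the two hypotheses.* Draw $f$ as in Lemma A.5 with $\varrho=R/2$, and set $\mu=\int_0^1f$ and $\beta=f^\circ$. Under hypothesis $\pm$, let $\theta=\pm\delta$ and let the errors be given by (A.1) with the sequence $\pm\gamma$. The function $f$ is independent of $(\epsilon,e)$. By Lemma A.3(1), each hypothesis is therefore a mixture of models in $\mathcal P_{\rm pre}$.

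The spectrum of $\eta$ is the same under both hypotheses, which is the reason for using opposite signs. By Lemma A.4(2),

$$y_t=\Phi(t/n)\pm\delta v_t+\sigma\eta_t,\qquad \Phi=f\pm\delta\psi F. \tag{B.1}$$

*Step 2: their distance.* Let $P_\pm$ be the law of the enlarged data $(\epsilon,\epsilon^*,z,\Phi,y)$. The triple $(\epsilon,\epsilon^*,z)$ has the same law under both hypotheses, and it determines $F$ and $v=(v_1,\dots,v_n)$. Given this triple, $\Phi$ is independent of the vector $(y_t-\Phi(t/n))_{t\le n}$. Apply Lemma A.5 to $\Phi$ and Lemma A.6 to this vector. We obtain

$$\Delta:=\mathrm{TV}(P_+,P_-)\le C\delta\sqrt n\,K^s/\varrho+C\delta\,\mathbb E\|v\|. \tag{B.2}$$

Here $K\sim n^{1/(2s+2)}$, so $\delta\sqrt nK^s\to c_1$. Lemma A.3(2) gives $\mathbb E\|v\|\le Cn^{3/4}$, and $r_n\le n^{-3/4}$ because $s\ge1$. Hence $\Delta\le Cc_1$.

*Step 3: reduction to testing.* The events $\{|\widetilde\theta-\delta|<\delta\}$ and $\{|\widetilde\theta+\delta|<\delta\}$ are disjoint. Therefore

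$$\max_\pm P_\pm\big(|\widetilde\theta-\theta|\ge\delta\big)\ge(1-\Delta)/2 .$$

Under $P_\pm$ the trend equals $\beta_\pm=(\Phi\mp\delta\psi F)^\circ$. Both $\beta_+$ and $\beta_-$ are functions of the enlarged data, and $\|\beta_+-\beta_-\|=2\delta|\psi|\,\|F^\circ\|$. The two events $\{\|\widetilde\beta-\beta_\pm\|<\delta|\psi|\,\|F^\circ\|\}$ are thus disjoint. By Lemma A.4(4), for any $a>0$,

$$\max_\pm P_\pm\big(\|\widetilde\beta-\beta\|\ge a|\psi|\delta\sqrt n\big)\ge(1-\Delta)/2-Ca .$$

A supremum over $\mathcal P_{\rm pre}$ is at least the average under either mixture. Choosing $c_1$ and $a$ small proves (1).

(2) The contrasts have unit norm and vanish on constants, so B.3 gives $\mathbb ED_i(u)^2\le M$. By the Cauchy–Schwarz inequality, $\mathbb E|\zeta^\intercal D(u)|\le k\sqrt M$. Lemma A.2(3) yields

$$\widehat\theta_k-\theta=O_P\big(n^{-1/2}k^{-s}+k/n\big)=O_P(r_n).$$

Since $\sqrt{k/n}\le k^{-s}\le C\sqrt n\,r_n$, Lemma A.2(4) gives the bound for the trend. $\square$

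**Proof of Theorem 3.2.** For $N\ge1$, let $O_N$ be the set of points of $\mathbb U$ at which

$$P\big(|\widetilde\theta_n-\theta|>a_nr_n\big)>\tfrac12-\tfrac1N\quad\text{for some }n\ge N .$$

Define $O_N'$ in the same way from the event $\{\|\widetilde\beta_n-\beta\|>a_n\sqrt n\,r_n\}$. By Baire's theorem it suffices to show that all these sets are open and dense in $\mathbb U$.

*Openness.* Fix $n$ and condition on $\epsilon$. Lemma A.6 shows that the law of the data is continuous in total variation as a function of $(\theta,f,\gamma)$. For two points with laws $P,P'$ and slopes $\theta,\theta'$,

$$P'\big(|\widetilde\theta_n-\theta'|>a\big)\ge P\big(|\widetilde\theta_n-\theta|>a+|\theta'-\theta|\big)-\mathrm{TV}(P,P').$$

The probability that defines $O_N$ is therefore lower semicontinuous, and $O_N$ is open. The same argument applies to $O_N'$.

*Density.* Points $(\theta^0,f^0,\gamma^0)$ with finitely supported $\gamma^0$ are dense in $\mathbb U$. Fix such a point and any $\varrho>0$ for which the closed ball of radius $\varrho$ around it lies in $\mathbb U$. Take $h$, $\delta$, $\gamma$ and $f$ as in the preceding proof, with this value of $\varrho$. Consider the hypotheses

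$$(\theta^0\pm\delta,\ f^0+f,\ \gamma^0\pm\gamma).$$

They lie in the ball when $c_1$ is small and $n$ is large.

Equation (B.1) changes in two ways. First, the term $\theta^0x_t+f^0(t/n)+\sigma\sum_l\gamma_l^0\epsilon_{t+l}$ is added. It is the same under both hypotheses and is fixed given $\epsilon$. Second, the spectrum of $\eta$ becomes $1-|\Gamma^0\pm\Gamma|^2$.

Because $\gamma^0$ has finite support and sums to zero, $|\Gamma^0(\omega)|\le C_0|\omega|$ for some $C_0$. By Lemma A.4(1), the two spectra differ by at most $4|\Gamma^0||\Gamma|\le CC_0\delta$. Lemma A.6 therefore adds only $CC_0\delta\sqrt n=o(1)$ to (B.2).

Step 3 now applies with the slopes $\theta^0\pm\delta$ and the trends $(f^0+\Phi\mp\delta\psi F)^\circ$. Choose $c_1$ and $a$ so small that both of its lower bounds exceed $1/2-1/N$ for large $n$. Since $a_n\to0$, the ball meets both $O_N$ and $O_N'$. $\square$

**Proof of Theorem 3.3.** Note that $n^{1/(2s+2)}\le k_*\le n^{1/(2s+1)}$.

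*Lower bound.* Take $h=\lfloor n/k_*\rfloor$ and $\delta=c_1n^{-1/2}k_*^{-s}$. Then $\delta\le c_1r_n$, and the first term in (B.2) is at most $Cc_1$.

Suppose first that $k_*<n^{1/(2s+1)}$. Then $k_*\ge n/H$ and $k_*^{s+1}\ge\sqrt n/\rho$. It follows that $h\le H$ and $\|\gamma\|_1\le C\delta h\le Cc_1\rho\le\rho/2$. Every correlation in condition (ii) is at most $\|\gamma\|_1$, by Young's inequality. The hypotheses of Step 1 are thus supported on $\mathcal P(\rho,H)$, and Steps 2 and 3 apply unchanged.

Suppose next that $k_*=n^{1/(2s+1)}$. Use errors independent of $\epsilon$ under both hypotheses. Then (B.1) holds with white noise $\eta$ and with $v_t$ replaced by $x_t-\psi F(t/n)$. This variable has second moment at most $Ch$, by Lemma A.1(1) and (A.2). The second term in (B.2) is at most $C\delta\sqrt{nh}\le Cc_1$, and Step 3 again applies.

*Upper bound.* Here $D(u)=D(e)$. The vectors $\zeta$ and $D(e)/\sigma$ are jointly Gaussian, and each is standard normal in $\mathbb R^k$. Their cross covariance matrix $A$ has operator norm at most $\rho$. By the formula for Gaussian fourth moments, $\zeta^\intercal D(e)/\sigma$ has mean $\operatorname{tr}A$ and variance $k+\operatorname{tr}(A^2)\le2k$.

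If $k_*\le n/H$, then $\ell\ge H$. Each date $t$ used by $D_i$ either follows the cell $I_{i,2}$ or precedes each of its dates by more than $\ell$. By C.2 and (iii), $A_{ii}=0$. If $k_*>n/H$, then $\rho k_*^{s+1}\le\sqrt n$, so $|\operatorname{tr}A|\le\rho k_*\le\sqrt n\,k_*^{-s}$.

In both cases $\sqrt{k_*}\le\sqrt n\,k_*^{-s}$, so $\zeta^\intercal D(e)=O_P(\sqrt n\,k_*^{-s})$. Parts (3) and (4) of Lemma A.2 complete the proof. $\square$

**Proof of Theorem 3.4.** Put $J=\lfloor n^{2/(4s+1)}\rfloor$. Then $J^{3/4}/n\sim n^{-(8s-1)/(8s+2)}$ and $J^{2s+1/2}\sim n$.

(1) As in Low [10], we show that the interval must often cover two separated values. Take $\delta=c_1r_n^*$ and $h=\lfloor1/r_n\rfloor$, and let $\gamma$, $F$ and $f$ be as in the proof of Theorem 3.1. One hypothesis will now have no feedback, so we must compensate for the term $-|\Gamma|^2$ in the spectrum of $\eta$. We do this with a second random trend.

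Let $\bar\gamma$, with transform $\bar\Gamma$, be given by (A.2) with $\bar h=\lfloor n/J\rfloor$ in place of $h$. Let $\epsilon'$ be a new independent standard normal sequence. Let $G$ and $\bar G$ be the functions in (A.2) formed from $\epsilon'$ at the scales $h$ and $\bar h$, and put $f_1=\delta\psi(G-\bar G)$. By Lemma A.4(2),

$$f_1(t/n)=\sigma\sum_l(\gamma_l-\bar\gamma_l)\epsilon'_{t+l}.$$

Since $K\le J$ for large $n$, Lemma A.4(3) gives $\mathbb E\|f_1^{(s)}\|^2\le C\delta^2nJ^{2s-1}\le Cc_1^2$. Hence $\|(f+f_1)^{(s)}\|\le R$ outside an event of probability at most $Cc_1^2$.

Under $P_0$, let $\theta=0$ and $\mu+\beta=f$, with errors independent of $\epsilon$. This is a mixture over $\mathcal P_{\rm ex}$. Under $P_1$, let $\theta=\delta$ and $\mu+\beta=f+f_1$, with the errors (A.1). Apart from mixing weight $Cc_1^2$, this is a mixture over $\mathcal P_{\rm pre}$. Under $P_1$,

$$y_t=(f+\delta\psi F)(t/n)+\delta v_t+\sigma\eta_t',\qquad \eta_t'=\eta_t+f_1(t/n)/\sigma .$$

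The sequence $\eta'$ is stationary Gaussian and independent of $(f,\epsilon,\epsilon^*,z)$. Its spectrum is $q=1-|\Gamma|^2+|\Gamma-\bar\Gamma|^2\ge3/4$. By Lemma A.4(1),

$$|q(\omega)-1|\le|\bar\Gamma|\,(2|\Gamma|+|\bar\Gamma|)\le C\delta^2\min\{\bar h^2,\ \omega^{-2}\}.$$

Therefore

$$n\int_{-\pi}^\pi(q-1)^2\le Cn\delta^4\bar h^3\le C(n\delta)^4J^{-3}\le Cc_1^4 .$$

Lemmas A.5 and A.6, applied as in Step 2, show that the laws of the data under $P_0$ and $P_1$ are within $Cc_1$ in total variation.

Robustness gives $P_0(0\in\mathcal I_n)\ge1-\alpha-o(1)$ and $P_1(\delta\in\mathcal I_n)\ge1-\alpha-Cc_1^2-o(1)$. Hence

$$P_0\big(\{0,\delta\}\subset\mathcal I_n\big)\ge1-2\alpha-Cc_1-o(1),$$

and (1) follows by choosing $c_1$ small.

(2) Let $\widehat\theta$ be the estimator of Theorem 3.1(2). Let $D$ now denote the contrasts formed with $k=J$, and set

$$T(\vartheta)=\|D(y)-\vartheta D(x)\|^2-J\sigma^2,\qquad \mathcal I_n=\big\{\vartheta:\ |\vartheta-\widehat\theta|\le Br_n,\ T(\vartheta)\le B\sqrt J\big\}.$$

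Since $T$ is convex, this is an interval, possibly empty, of length at most $2Br_n$.

Over $\mathcal P_{\rm pre}$ we have $D(e)\sim N(0,\sigma^2I_J)$. Also $\|D(\beta)\|^2\le C\sqrt J$ by Lemma A.2(2). Thus

$$T(\theta)=\|D(\beta)+D(e)\|^2-J\sigma^2=O_P(\sqrt J)$$

uniformly. Together with Theorem 3.1(2), this shows that $\mathcal I_n$ is robust for a large enough constant $B$.

Over $\mathcal P_{\rm ex}$ the vector $D(e)$ is independent of $D(x)$. Hence

$$Z=\frac{D(x)^\intercal\{D(\beta)+D(e)\}}{\|D(x)\|}=O_P(J^{1/4}).$$

With $d=(\vartheta-\theta)\|D(x)\|$ we have $T(\vartheta)=T(\theta)-2dZ+d^2$. Every $\vartheta\in\mathcal I_n$ therefore satisfies

$$(d-Z)^2\le Z^2+|T(\theta)|+B\sqrt J=O_P(\sqrt J).$$

By Lemma A.2(1), $|\mathcal I_n|=O_P(J^{3/4}/n)$. Combining this with the bound $2Br_n$ proves (2). $\square$

## C Proofs of the lemmas

**Proof of Lemma A.1.** (1) The decomposition of Phillips and Solo [15] gives $x_t-\psi S_t=\widetilde w_0-\widetilde w_t$, where $\widetilde w_t=\sum_{j\ge0}(\sum_{i>j}\psi_i)\epsilon_{t-j}$. These coefficients are absolutely summable by A.2.

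(2) For bounded $t$ the claims follow from $\sup|m|\le M$, so let $t$ be large. For $1\le i\le t$ the coefficient of $\epsilon_i$ in $x_t$ is $c_i=\psi_0+\dots+\psi_{t-i}$. There are $N\ge t/4$ odd indices with $|c_i|\ge|\psi|/2$.

Let $\varphi$ be the characteristic function of $\epsilon_1$. By Fourier inversion and Hölder's inequality, the sum of $c_i\epsilon_i$ over these indices has a density bounded by

$$\int\prod_i|\varphi(c_i\lambda)|\,d\lambda\le\frac2{|\psi|}\int|\varphi(\lambda)|^N\,d\lambda\le CN^{-1/2}.$$

The last step holds because $|\varphi(\lambda)|\le\exp(-\lambda^2/4)$ near zero, while elsewhere $|\varphi|$ is integrable and bounded away from one.

It follows that the conditional expectation of $|m(x_t)|$ given the even innovations is at most $Ct^{-1/2}$. The same holds given the odd innovations. This proves the first claim. The second follows on splitting $V$ into its even and odd parts. $\square$

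**Proof of Lemma A.2.** (1) Lemma A.1(1) gives $\mathbb E(\xi_i-\psi\zeta_i)^2\le C/\ell$. With Minkowski's inequality it also gives $\mathbb E\{D_i(x)-\psi D_i(S)\}^2\le C\ell$. In particular, because $k\le\sqrt n$,

$$\mathbb E\|\xi-\psi\zeta\|^2\le Ck/\ell\le C. \tag{C.1}$$

The weights of $D_i$ sum to zero, so $D_i(S)$ is a linear form in the innovations of group $i$ alone. Its coefficients are bounded by $C\sqrt\ell$, and they equal $\sqrt{\ell/\kappa}$ on $I_{i,2}$. The variables $\zeta_iD_i(S)/\ell$ are therefore i.i.d. with mean $\kappa^{-1/2}$. Their variance is bounded because $\mathbb E\epsilon_1^4<\infty$. Moreover $\mathbb E|\xi_iD_i(x)-\psi^2\zeta_iD_i(S)|\le C\sqrt\ell$. Hence

$$\xi^\intercal D(x)/(k\ell)\to_P\psi^2\kappa^{-1/2},$$

which proves the first bound. Also $\|\xi\|^2/k\to_P\psi^2$, so the second bound follows from the Cauchy–Schwarz inequality.

(2) Let $L$ be an interval of length at most $1/k$. Let $\beta_L$ be the Taylor polynomial of $\beta$ of degree $s-1$ at its left end. The integral form of the remainder gives

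$$\sup_L|\beta-\beta_L|^2\le k^{1-2s}\int_L(\beta^{(s)})^2. \tag{C.2}$$

Group $i$ has at most $n/k$ dates and occupies such an interval $L_i$. Since $D_i$ has unit norm and vanishes on $\beta_{L_i}$, we get $D_i(\beta)^2\le nk^{-2s}\int_{L_i}(\beta^{(s)})^2$. Now sum over $i$.

(3) By (2.1), $(\widehat\theta_k-\theta)\,\xi^\intercal D(x)$ equals

$$\psi\zeta^\intercal D(u)+\psi\zeta^\intercal D(\beta)+(\xi-\psi\zeta)^\intercal\{D(\beta)+D(u)\}+\xi^\intercal D(m).$$

The second term has mean zero and variance $\psi^2\|D(\beta)\|^2$, because $\beta$ is deterministic. The third is $O_P(\|D(\beta)\|+\sqrt k)$ by (C.1) and B.3. By Lemma A.1(2), the fourth has absolute mean at most $C\ell^{-1/2}\sum_{t\le n}t^{-1/2}\le C\sqrt k$. Parts (1) and (2) give the claim.

(4) Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the sampled piecewise polynomials. It has rank $sk$. Each piece contains about $n/k\to\infty$ equally spaced dates. On polynomials of degree less than $s$, the supremum, the continuous root mean square and the discrete root mean square over a piece are therefore uniformly equivalent. Consequently $\Pi_{tt}\le Ck/n$, and the function fitted to a vector $a$ has $L_2$ norm at most $Cn^{-1/2}\|\Pi a\|$.

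Let $\bar\beta$ be the piecewise Taylor polynomial of $\beta$. By (C.2), the continuous and discrete root mean squares of $\beta-\bar\beta$ are at most $Ck^{-s}$. The function $\widehat f-\mu-\bar\beta$ is the fit to the vector with entries

$$(\beta-\bar\beta)(t/n)+(u_t-\mu)+m(x_t)-(\widehat\theta_k-\theta)x_t .$$

Condition B.3 gives $\mathbb E\|\Pi(u-\mu)\|^2\le Msk$. The projection of $(m(x_t))_{t\le n}$ has norm at most $C\sqrt{k/n}\sum_t|m(x_t)|=O_P(\sqrt k)$, by Lemma A.1(2). Finally $\|\Pi x\|\le\|x\|=O_P(n)$. These bounds prove the claim for $\|\widehat f-\mu-\beta\|$, and centring does not increase the norm. $\square$

**Proof of Lemma A.3.** (1) The sequence $e/\sigma$ is Gaussian with spectrum $|\Gamma|^2+1-|\Gamma|^2=1$, so it is i.i.d. standard normal. The pair $(e,\epsilon^*)$ is jointly Gaussian, and $e_t$ is uncorrelated with $\epsilon_i^*$ for $i<t+b$. Hence $e_t$ is independent of the $\sigma$-field generated by the earlier errors, these $\epsilon_i^*$ and all the uniform variables. Every $\epsilon_\tau$ with $\tau\le t$ is measurable with respect to that $\sigma$-field.

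(2) The difference $S_t-S_t^*$ consists of at most $n/b$ independent centred block differences, each with bounded variance, and one incomplete block. With Lemma A.1(1) this gives $\mathbb Ev_t^2\le C(n/b+b)\le C\sqrt n$. In the normal case $\mathbb Ev_t^2\le C$.

(3) Put $U_t=\sigma^{-1}\sum_{i=1}^t\sum_l\gamma_le_{i-l}$. Then $S_t^*-U_t$ is uncorrelated with every $e_\tau$, so $x_t'=\psi(S_t^*-U_t)$ is independent of $e$. By (2), it remains to show that $\max_{t\le n}\mathbb EU_t^2=o(n)$.

If $\gamma$ sums to zero and vanishes beyond lag $h$, at most $2h$ errors have a nonzero coefficient in $U_t$. Each coefficient is at most $1/(2\sigma)$ in absolute value, so $\mathbb EU_t^2\le h/2$. If $\gamma$ is fixed, $U_t$ is a partial sum of a stationary sequence whose spectrum $|\Gamma|^2$ is continuous and vanishes at zero. Then $\mathbb EU_t^2=o(t)$ by Fejér's theorem. $\square$

**Proof of Lemma A.4.** (1) The first three statements follow from the definition of $\chi$. The zero sum gives $|\Gamma(\omega)|\le|\omega|\sum_ll|\gamma_l|\le C\delta h^2|\omega|$. The sequence $\gamma$, extended by zero, has total variation at most $C\delta$. Summation by parts then gives $|\Gamma(\omega)|\le C\delta/|\omega|$.

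(2) For large $n$ we have $b\le h/2$, so $\chi(l/h)=1$ for all $l<b$. Hence $F(t/n)=S^*_{t+b-1}+\sum_{l\ge b}\chi(l/h)\epsilon^*_{t+l}$.

(3) All three quantities are linear forms in $\epsilon^*$. The form $F(r)$ has at most $n|r|+h$ nonzero coefficients, and $F(r)-F(r')$ has at most $n|r-r'|+h$. These coefficients are bounded by $C$. The form $F^{(p)}(r)$ has at most $h=n/K$ nonzero coefficients, each bounded by $CK^p$.

(4) The centred normal variable $V=\int_{1/2}^1F-\int_0^{1/2}F$ satisfies $|V|\le\|F^\circ\|$. For $n/4\le i\le3n/4$, the coefficient of $\epsilon_i^*$ in $V$ is $\min\{i/n,1-i/n\}+O(1/K)$. This is at least $1/8$ for large $n$. Thus $\operatorname{Var}V\ge cn$, and the claim follows from the bound on a normal density. $\square$

**Proof of Lemma A.5.** By Daubechies [4], $L_2(\mathbb R)$ has an orthonormal wavelet basis whose scaling function and wavelet are compactly supported and of class $C^s$, with the wavelet orthogonal to polynomials of degree at most $s+1$.

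For $j\ge0$, let $\Lambda_j$ index the wavelets of level $j$ whose supports meet $[0,1]$. Include in $\Lambda_0$ the corresponding translates of the scaling function. Normalize the functions as $\phi_\lambda(r)=\phi(2^jr-i)$, where $\phi$ is the wavelet or the scaling function. Then $|\Lambda_j|\le C2^j$, and each point lies in a bounded number of supports at each level. Since $F$ is smooth, we have uniformly on $[0,1]$

$$F=\sum_j\sum_{\lambda\in\Lambda_j}F_\lambda\phi_\lambda,\qquad F_\lambda=\int F\big(2^{-j}(w+i)\big)\phi(w)\,dw .$$

Lemma A.4(3) and Minkowski's inequality give, for $\lambda\in\Lambda_j$,

$$\mathbb EF_\lambda^2\le Cn2^{-j}\min\big\{1,\ (K/2^j)^{2s+3}\big\}. \tag{C.3}$$

At level zero this uses the bound on $\mathbb EF(r)^2$. For $1<2^j\le K$ it uses $\int\phi=0$, the bound on increments, and $h\le n2^{-j}$. For $2^j>K$ it uses the vanishing moments and Taylor's formula with the derivative of order $s+2$.

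Let $V_\lambda$ be i.i.d. with density $\cos^2(\pi w/2)$ on $[-1,1]$, and define

$$f=\sum_j\tau_j\sum_{\lambda\in\Lambda_j}V_\lambda\phi_\lambda,\qquad \tau_j=c_0\varrho\,2^{-js}\min\{2^j/K,\ K/2^j\}^{1/2}.$$

We have $\sum_j2^{js}\tau_j\le Cc_0\varrho$. The series therefore converges in $C^s$, and $\|f\|_{C^s}\le\varrho$ for a small constant $c_0$.

The square root of the density of $V_\lambda$ is Lipschitz and compactly supported. A shift of $V_\lambda$ by $a$ thus has squared Hellinger distance at most $Ca^2$. Adding $dF$ to $f$ shifts $V_\lambda$ by $dF_\lambda/\tau_j$. Squared Hellinger distance is subadditive over products and dominates squared total variation. By (C.3), the expected squared total variation distance is at most

$$Cd^2\sum_j\sum_{\lambda\in\Lambda_j}\frac{\mathbb EF_\lambda^2}{\tau_j^2}\le\frac{Cd^2nK^{2s}}{\varrho^2}\Big\{\sum_{2^j\le K}\Big(\frac{2^j}K\Big)^{2s-1}+\sum_{2^j>K}\Big(\frac K{2^j}\Big)^2\Big\}\le\frac{Cd^2nK^{2s}}{\varrho^2}.$$

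Jensen's inequality completes the proof. $\square$

**Proof of Lemma A.6.** The covariance matrices $\Sigma_1$ and $\Sigma_2$ have eigenvalues at least $3/4$. Parseval's identity gives $\|\Sigma_1-\Sigma_2\|^2\le(n/2\pi)\int_{-\pi}^\pi(q_1-q_2)^2$. We may assume that $\|\Sigma_1-\Sigma_2\|\le3/8$, since otherwise the claim is trivial for large $C$.

The eigenvalues $\lambda_i$ of $\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}$ then satisfy $\sum_i\lambda_i^2\le\frac{16}9\|\Sigma_1-\Sigma_2\|^2\le\frac14$. Twice the Kullback–Leibler divergence equals

$$\sum_i\{\lambda_i-\log(1+\lambda_i)\}+(d_1-d_2)^\intercal\Sigma_2^{-1}(d_1-d_2)\le\sum_i\lambda_i^2+\tfrac43\|d_1-d_2\|^2 .$$

Pinsker's inequality gives the result. $\square$
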